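\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Proof of the Benefit of Mixing\\ in Semi-Supervised Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the result of Yuval and Rosset that a positive weight on unlabeled data lowers the predictive error of a generalized linear model (GLM), as measured by their quadratic approximation. The error is expressed through a randomly chosen eigenvalue of the whitened information matrix, which is a positive random variable of mean one. Mixing the estimators then corresponds to an arithmetic mean of two numbers, and mixing the losses to the harmonic mean of the same two numbers. Inequalities between these means replace all the matrix inequalities of the original argument. The companion theorem for linear interpolators follows from Pythagoras' theorem. We also correct a factor of two in the optimal mixing ratio and identify the degenerate cases in which the optimum is not interior.
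\end{abstract}

\noindent\textbf{MSC:} Primary 62F10, 62J12.\\
\textbf{Keywords:} Semi-supervised regression, generalized linear model, mixing ratio, inequality of means.

\section{Introduction}

Unlabeled observations describe the distribution of the covariates, but not the dependence of the response on them. It is therefore far from evident that they can improve a correctly specified regression. One line of work on semi-supervised learning (SSL) obtains gains over least squares when the linear model is misspecified \cite{azriel,chakrabortty}. Another replaces empirical moments of the covariates by population moments, which pays off once the noise exceeds a threshold \cite{tarpey,YR22}.

Yuval and Rosset \cite{YR} removed this threshold by mixing the supervised and semi-supervised procedures in a ratio $\alpha$. Their main result is that some $\alpha>0$ always improves on $\alpha=0$. Its basic form is their Theorem~2.1, which treats a mixture of two GLM estimators and gives the best ratio explicitly. Their Theorems~2.2 and~3.1 extend the conclusion to a mixture of losses and to a mixture of interpolators.

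The existing proofs for the GLM go through matrix analysis. Theorem~2.1 is deduced in \cite{YR} from the Groves--Rothenberg inequality for the expected inverse of a random matrix \cite{groves}, as was the variance comparison in \cite{YR22}. For Theorem~2.2, the argument adds operator convexity of the inverse \cite{nordstrom}, positivity of a symmetric product of three positive matrices, an inequality for matrix moments, and differentiation of matrix expressions. In the linear model, the variance bound behind Theorem~2.1 is also proved by Rosset and Tibshirani \cite{RT}. The shortest derivation of it that we know is Mourtada's \cite[Section~2.1]{mourtada}, which whitens the sample covariance and invokes convexity of $M\mapsto\tr(M^{-1})$.

In this paper, we prove all three theorems without using any of these results. The two GLM theorems are reduced to statements about a scalar $\lambda>0$ with $\E\lambda=1$. The first then follows from $1/\lambda\ge2-\lambda$ by completing a square. The second, where the saving is greatest, follows from the ordering of the weighted harmonic, geometric and arithmetic means of $1$ and $1/\lambda$:
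\begin{equation}\label{means}
\frac{1}{\alpha+(1-\alpha)\lambda}\;\le\;\lambda^{\alpha-1}\;\le\;\alpha+\frac{1-\alpha}{\lambda},\qquad 0\le\alpha\le1.
\end{equation}
For interpolators, two orthogonality relations give the risk formula and the signs of its coefficients together.

The ingredients are classical, and our contribution is the reduction to them. The whitening is the one used in \cite{mourtada}, and $1/\lambda\ge2-\lambda$ is the tangent-line proof of Jensen's inequality. Optimizing a quadratic to combine two predictors goes back at least to Bates and Granger \cite{bates}; see \cite{dang} for a recent use in self-distillation. The extremal bias and variance of the two interpolators were established asymptotically by Amari et al.\ \cite{amari} and in finite samples by Oravkin and Rebeschini \cite{oravkin}, and the variance comparison also appears in \cite{holzmuller}. Our orthogonality argument follows the usual proof of the Gauss--Markov theorem.

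\subsection{Setup and notations}

We work in the setting of \cite{YR}. The labeled data are $n$ independent copies of a pair $(x,y)$, stacked into $X\in\mathbb{R}^{n\times p}$ and $Y\in\mathbb{R}^n$. The law of $x$ is regarded as known from the unlabeled data. It has mean zero and positive definite covariance $\Sigma$. For a strictly increasing, differentiable link $g=G'$ and a noise level $\sigma^2>0$,
\[
\E[y\mid x]=g(x^t\beta)\hspace{2mm};\hspace{2mm}\mathrm{Var}(y\mid x)=\sigma^2g'(x^t\beta).
\]
Let $\mu_i=g(x_i^t\beta)$, let $D$ be diagonal with $D_{ii}=g'(x_i^t\beta)$, and let $C=I_n-\mathbf{1}\mathbf{1}^t/n$ be the centering matrix. Put
\[
A=X^tDX\hspace{2mm};\hspace{2mm}H=\E A\hspace{2mm};\hspace{2mm}\zeta=\E[X^t\mu]-X^tC\mu.
\]
To second order, the excess predictive loss of an estimator $\beta_T$ is its \emph{reducible error}
\begin{equation}\label{reducible}
\frac1{2n}\E\left[(\beta_T-\beta)^tH(\beta_T-\beta)\right].
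\end{equation}

We keep two conventions of \cite{YR}. First, $H$, $\E[X^t\mu]$ and $\E[\zeta\zeta^t]$, which enter the definitions of the error functions, are finite. Second, derivatives may be taken inside expectations. The latter is used only once, in the proof of Theorem~\ref{loss}.

\subsection{Outline of the paper}

Section~\ref{GLM} states the results for the GLM, and Section~\ref{Inter} the result for interpolators. The theorems are numbered as in \cite{YR}. Section~\ref{Disc} discusses their scope, and Appendix~\ref{Proofs} contains the proofs. Appendix~\ref{LM} adds two observations on the linear model, on which the proofs do not depend.

\section{Mixed semi-supervised GLM}\label{GLM}

Let $p<n$. The supervised estimator $\hat\beta$ and the semi-supervised estimator $\breve\beta$ minimize, respectively,
\[
\hat L(w)=\frac1n\sum_{i=1}^nG(x_i^tw)-\frac1nw^tX^tY\hspace{2mm};\hspace{2mm}
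\breve L(w)=\E_x[G(x^tw)]-\frac1nw^tX^tCY.
\]
One may mix the estimators, forming $\dot\beta_\alpha=(1-\alpha)\hat\beta+\alpha\breve\beta$, or mix the losses, letting $\ddot\beta_\alpha$ minimize $(1-\alpha)\hat L+\alpha\breve L$. We need Assumption~1 of \cite{YR} only at the true $\beta$.

\begin{Assump}\label{A1}
The matrix $A$ is almost surely invertible, and $A^{-1}$ is integrable.
\end{Assump}

For $\dot\beta_\alpha$, the approximation to \eqref{reducible} studied in \cite{YR} is $\dot r=\dot B+\dot V$, with bias and variance terms
\begin{align*}
\dot B(\alpha)&=\frac{\alpha^2}{2n}\E\left[\zeta^tH^{-1}\zeta\right],\\
\dot V(\alpha)&=\frac{\sigma^2}{2}\left(\alpha^2v_u+2\alpha(1-\alpha)v_u+(1-\alpha)^2v_l\right),
\end{align*}
where
\[
v_u=\frac{(n-1)p}{n^2}\hspace{2mm};\hspace{2mm}v_l=\frac1n\E\tr(A^{-1}H).
\]
The main theorem locates the minimum of this function.

\begin{theorem}\label{main}
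Let Assumption~\ref{A1} hold. Then $v_l>v_u$, and $\dot r$ has exactly one global minimizer,
\begin{equation}\label{alphadot}
\dot\alpha=\frac{\sigma^2(v_l-v_u)}{2\dot B(1)+\sigma^2(v_l-v_u)},
\end{equation}
at which
\begin{equation}\label{rdot}
\dot r(\dot\alpha)=\frac12\left[\sigma^2v_l-\frac{\sigma^4(v_l-v_u)^2}{2\dot B(1)+\sigma^2(v_l-v_u)}\right]<\dot r(0).
\end{equation}
We have $\dot\alpha\in(0,1)$ if $\beta\ne0$, and $\dot\alpha=1$ if $\beta=0$.
\end{theorem}

We prove Theorem~\ref{main} in Appendix~\ref{Pmain}. The statement makes two necessary corrections to the one in \cite{YR}. The denominators are printed there with $\dot B(1)$ in place of $2\dot B(1)$. This is a slip of normalization: the December 2024 preprint of \cite{YR} defines the linear-model error without the factor $1/2$, and its formula agrees with \eqref{alphadot}. In addition, $\dot\alpha<1$ is asserted there for all $\beta$, whereas at $\beta=0$ the bias vanishes. The strict improvement over $\alpha=0$ has no exception.

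For $\ddot\beta_\alpha$, the corresponding function in \cite{YR} is $\ddot r=\ddot B+\ddot V$, defined on $[0,1]$ by
\[
\ddot B(\alpha)=\frac{\alpha^2}{2n}\E\left[\zeta^tS_\alpha HS_\alpha\zeta\right]\hspace{2mm};\hspace{2mm}
\ddot V(\alpha)=\frac{\xi_\alpha\sigma^2}{2n}\E\tr\left(S_\alpha HS_\alpha A\right),
\]
where $S_\alpha=(\alpha H+(1-\alpha)A)^{-1}$ and $\xi_\alpha=1-(2\alpha-\alpha^2)/n$.

\begin{theorem}\label{loss}
Let Assumption~\ref{A1} hold. Then $\ddot V(\alpha)\le\dot V(\alpha)$ for all $\alpha\in[0,1]$, and $\ddot r$ attains its minimum. Every minimizer lies in $(0,1)$, unless both $\beta=0$ and $A=H$ almost surely, in which case the only minimizer is $1$.
\end{theorem}

The proof is in Appendix~\ref{Ploss}. The exceptional case, not listed in \cite{YR}, occurs for instance in the linear model with $p=1$, $x=\pm1$ and $\beta=0$. The reason for the variance comparison is visible in coordinates where $H=I$. Along an eigenvector of $A$ with eigenvalue $\lambda$, mixing the estimators averages the inverse curvatures $1$ and $1/\lambda$. Mixing the losses averages the curvatures and then inverts. These are the two ends of \eqref{means}.

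\section{Mixed semi-supervised interpolators}\label{Inter}

Now let $p>n$ and $Y=X\beta+\epsilon$. The vector $\beta$ is random and independent of $X$, with $\E[\beta\beta^t]=\tau^2I_p$ and $\tau^2>0$. Given $(X,\beta)$, the noise $\epsilon$ has mean zero and covariance $\sigma^2I_n$. The reducible error is $r(\beta_T)=\frac12\E[(\beta_T-\beta)^t\Sigma(\beta_T-\beta)]$. Only part of Assumption~3 of \cite{YR} is required.

\begin{Assump}\label{A2}
The matrix $XX^t$ is almost surely invertible, and $(XX^t)^{-1}$ is integrable.
\end{Assump}

The minimum-norm and minimum-variance interpolators are $M_0Y$ and $M_1Y$, where
\[
M_0=X^t(XX^t)^{-1}\hspace{2mm};\hspace{2mm}M_1=\Sigma^{-1}X^t(X\Sigma^{-1}X^t)^{-1}.
\]
Their mixture is $\dot\beta^I_\alpha=M_\alpha Y$, with $M_\alpha=(1-\alpha)M_0+\alpha M_1$. For a random matrix $M$ with $p$ rows, write $\|M\|^2=\E\tr(M^t\Sigma M)$. In this notation, the four constants of \cite{YR} are
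\[
v_l^I=\|M_0\|^2\hspace{2mm};\hspace{2mm}v_u^I=\|M_1\|^2\hspace{2mm};\hspace{2mm}
b_u^I=\|M_0X\|^2\hspace{2mm};\hspace{2mm}b_l^I=\|M_1X\|^2.
\]
If $M_0=M_1$ almost surely, as happens for $\Sigma\propto I_p$, all the mixtures coincide. In every other case, mixing gives a strict improvement.

\begin{theorem}\label{interp}
Let Assumption~\ref{A2} hold, and let $M_0\ne M_1$ with positive probability. Then $v_l^I>v_u^I$ and $b_u^I>b_l^I$, and $r(\dot\beta^I_\alpha)$ has exactly one global minimizer,
\[
\dot\alpha_I=\frac{\sigma^2(v_l^I-v_u^I)}{\tau^2(b_u^I-b_l^I)+\sigma^2(v_l^I-v_u^I)}\in(0,1),
\]
at which
\[
r(\dot\beta^I_{\dot\alpha_I})=\frac12\left[\tau^2(\tr\Sigma-b_u^I)+\sigma^2v_l^I-\frac{\sigma^4(v_l^I-v_u^I)^2}{\tau^2(b_u^I-b_l^I)+\sigma^2(v_l^I-v_u^I)}\right]<r(\dot\beta^I_0).
\]
\end{theorem}

The proof, in Appendix~\ref{Pinterp}, also yields the bias-variance decomposition that \cite{YR} establishes separately as Proposition~3.1.

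\section{Discussion}\label{Disc}

In all three theorems, moving away from $\alpha=0$ reduces the variance at first order, while the bias grows at a smaller order. For the GLM, the variance reduction needs only the fact that the whitened information matrix has mean trace $p$. This is why scalar inequalities suffice.

As in \cite{YR}, Theorems~\ref{main} and~\ref{loss} are exact statements about $\dot r$ and $\ddot r$. They do not bound the error of the quadratic approximation for a nonlinear link. We have not revisited the approximate comparison of biases, the estimation of the mixing ratio, or the asymptotic results of that paper.

\appendix
\section{Proofs}\label{Proofs}

\subsection{Proof of Theorem~\ref{main}}\label{Pmain}

Let $\lambda$ be chosen uniformly at random from the $p$ eigenvalues of the positive definite matrix $W=H^{-1/2}AH^{-1/2}$. Since $\E W=I_p$, we have $\E\lambda=1$. As $1/\lambda\ge2-\lambda$,
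\begin{equation}\label{gap}
v_l=\frac1n\E\tr(W^{-1})=\frac pn\,\E\frac1\lambda\;\ge\;\frac pn\;>\;v_u.
\end{equation}
Put $b=\dot B(1)\ge0$ and $d=\sigma^2(v_l-v_u)/2>0$. The three weights in $\dot V$ sum to one, so $\dot r(\alpha)=\sigma^2v_u/2+\alpha^2b+(1-\alpha)^2d$. Now
\begin{equation}\label{square}
\alpha^2b+(1-\alpha)^2d=d-\frac{d^2}{b+d}+(b+d)\left(\alpha-\frac d{b+d}\right)^2.
\end{equation}
Hence the only minimizer is $d/(b+d)$, and the minimum is $\dot r(0)-d^2/(b+d)$. These are \eqref{alphadot} and \eqref{rdot}.

It remains to decide when $b>0$, that is, when $\zeta$ is not almost surely zero. Recall that $\E x=0$. If $\beta=0$, then $\mu=g(0)\mathbf 1$ and $\zeta=0$. If $\beta\ne0$, unbiasedness of the sample covariance $X^tC\mu/(n-1)$ gives $\E\zeta=\E[x\,g(x^t\beta)]$. Therefore
\[
\beta^t\E\zeta=\E\left[x^t\beta\,\big(g(x^t\beta)-g(0)\big)\right]>0,
\]
because $g$ is strictly increasing and $\beta^t\Sigma\beta>0$. \qed

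\subsection{Proof of Theorem~\ref{loss}}\label{Ploss}

Keep $W$ and $d$ as above. Draw $u$ uniformly from an orthonormal eigenbasis of $W$, let $\lambda$ be its eigenvalue, and set
\[
z=u^tH^{-1/2}\zeta\hspace{2mm};\hspace{2mm}s=1-\alpha\hspace{2mm};\hspace{2mm}q=\alpha+s\lambda\hspace{2mm};\hspace{2mm}c=\frac p{2n}\hspace{2mm};\hspace{2mm}\kappa=\E\frac1\lambda-1.
\]
By \eqref{gap}, $\kappa\ge0$. Since $S_\alpha HS_\alpha=H^{-1/2}(\alpha I+sW)^{-2}H^{-1/2}$ and $\xi_\alpha=\xi_1+s^2/n$, the definitions become
\[
\ddot B(\alpha)=c\,\E\frac{\alpha^2z^2}{q^2}\hspace{2mm};\hspace{2mm}
\ddot V(\alpha)=c\sigma^2\xi_\alpha\,\E\frac{\lambda}{q^2}\hspace{2mm};\hspace{2mm}
\dot V(\alpha)=c\sigma^2(\xi_\alpha+s^2\kappa).
\]
The two integrands are bounded by the integrable variables $z^2$ and $\lambda+1/\lambda$. Thus $\ddot r$ is continuous on $[0,1]$ and attains its minimum.

\medskip\noindent\emph{The variances.} By \eqref{means},
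\[
\E\frac\lambda{q^2}\le\E\left[\lambda\left(\alpha+\frac s\lambda\right)^2\right]=\alpha^2+2\alpha s+s^2(1+\kappa)=1+s^2\kappa.
\]
As $0<\xi_\alpha\le1$, this gives $\ddot V(\alpha)\le\dot V(\alpha)$.

\medskip\noindent\emph{The endpoint $0$.} The integrand of $\ddot B$ and its derivative vanish at $\alpha=0$. By the convention on differentiating inside expectations, $\ddot B(\alpha)=o(\alpha)$. Since $\ddot r(0)=\dot V(0)$, for small $\alpha>0$ we get
\[
\ddot r(\alpha)-\ddot r(0)\le\ddot B(\alpha)+\dot V(\alpha)-\dot V(0)=-2d\alpha+o(\alpha)<0.
\]

\medskip\noindent\emph{The endpoint $1$.} Let $0<s\le1/4$. From $\alpha\le q\le\max(1,\lambda)$,
\[
\frac{\alpha^2}{q^2}\le\frac\alpha q=1-\frac{s\lambda}q\le1-s\min(1,\lambda).
\]
From \eqref{means} and the weighted arithmetic-geometric mean inequality for $\lambda$ and $\sqrt\lambda$,
\[
\E\frac\lambda{q^2}\le\E\lambda^{1-2s}\le\E\left[(1-4s)\lambda+4s\sqrt\lambda\right]=1-2s\,\E\big[(\sqrt\lambda-1)^2\big].
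\]
Substituting both bounds,
\[
\ddot r(1-s)-\ddot r(1)\le-cs\left\{\E\left[z^2\min(1,\lambda)\right]+2\sigma^2\xi_1\E\big[(\sqrt\lambda-1)^2\big]\right\}+\frac{c\sigma^2s^2}n.
\]
This is negative for small $s$, unless $z=0$ and $\lambda=1$ almost surely. These two conditions say that $\beta=0$ (by Appendix~\ref{Pmain}) and that $A=H$ almost surely. When both hold, $\ddot r(\alpha)=c\sigma^2\xi_\alpha$, which is minimal only at $\alpha=1$. \qed

\subsection{Proof of Theorem~\ref{interp}}\label{Pinterp}

Put $\Delta=M_1-M_0$. Since $XM_0=XM_1=I_n$, we have $X\Delta=0$, and the definitions give
\begin{equation}\label{orth}
M_1^t\Sigma\Delta=0\hspace{2mm};\hspace{2mm}(M_0X-I)X^t=0.
\end{equation}
The first relation makes the sum $M_\alpha=M_1-(1-\alpha)\Delta$ orthogonal for $\|\cdot\|$. The second does the same for $M_\alpha X-I=(M_0X-I)+\alpha\Delta X$. As $\dot\beta^I_\alpha-\beta=(M_\alpha X-I)\beta+M_\alpha\epsilon$,
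\begin{align*}
2r(\dot\beta^I_\alpha)&=\tau^2\|M_\alpha X-I\|^2+\sigma^2\|M_\alpha\|^2\\
&=\tau^2\|M_0X-I\|^2+\sigma^2v_u^I+\alpha^2\tau^2\|\Delta X\|^2+(1-\alpha)^2\sigma^2\|\Delta\|^2.
\end{align*}
Here $\|M_0X-I\|^2=\tr\Sigma-b_u^I$, because $M_0X$ is an orthogonal projection. Applying the first relation in \eqref{orth} to $M_0=M_1-\Delta$ and to $M_0X=M_1X-\Delta X$ gives
\[
v_l^I=v_u^I+\|\Delta\|^2\hspace{2mm};\hspace{2mm}b_u^I=b_l^I+\|\Delta X\|^2.
\]
All these terms are finite, since $b_u^I\le\tr\Sigma$, and $v_l^I<\infty$ by Assumption~\ref{A2}. Both $\|\Delta\|$ and $\|\Delta X\|$ are positive, since $\Delta=(\Delta X)M_0$ is nonzero with positive probability. The theorem now follows from \eqref{square}, with $b=\tau^2\|\Delta X\|^2$ and $d=\sigma^2\|\Delta\|^2$. \qed

\section{Two observations on the linear model}\label{LM}

Let $g$ be the identity and $p<n$, and let Assumption~\ref{A1} hold. Write $P=XA^{-1}X^t$ for the hat matrix.

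First, the convention on differentiating inside expectations is unnecessary in this model. In the notation of Appendix~\ref{Ploss}, $q^2\ge4\alpha s\lambda$, so $\alpha z^2/q^2\le z^2/(2\lambda)$ for $\alpha\le1/2$. By dominated convergence, $\ddot B(\alpha)=o(\alpha)$ whenever $p\,\E[z^2/\lambda]=\E[\zeta^tA^{-1}\zeta]$ is finite. Here $\zeta=H\beta-X^tCX\beta$, and $P$ and $C$ are orthogonal projections. Hence
\[
\zeta^tA^{-1}\zeta\le2\beta^tHA^{-1}H\beta+2\beta^tA\beta,
\]
which is integrable.

Second, \eqref{gap} shows that mixing the estimators also lowers the exact error \eqref{reducible}. With $\epsilon=Y-X\beta$, we have $\hat\beta-\beta=A^{-1}X^t\epsilon$ and $\breve\beta-\beta=H^{-1}(X^tC\epsilon-\zeta)$. The exact error of $\dot\beta_\alpha$ is therefore
\[
\dot B(\alpha)+\frac{\sigma^2}2\left(\alpha^2v_u+2\alpha(1-\alpha)v_s+(1-\alpha)^2v_l\right),\qquad
v_s=\frac{\E\tr(PC)}n=\frac pn-\frac{\E[\mathbf1^tP\mathbf1]}{n^2}.
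\]
If $x$ and $-x$ have the same law, changing the sign of one row shows that the off-diagonal entries of $P$ have mean zero. Then $v_s=v_u$, and the exact error equals $\dot r$. Without symmetry the two can differ: for $n=2$, $p=1$ and a centered $x\in\{-1,2\}$, one finds $\E[\mathbf1^tP\mathbf1]=6/5$. In every case, $X^t\mathbf1$ has covariance $n\Sigma$ and so is not almost surely zero, which gives $v_s<p/n\le v_l$. The slope of the exact error at $\alpha=0$ is thus $-\sigma^2(v_l-v_s)<0$.

\end{document}
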